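# On periodic orbits and rate lower bounds for the Deterministic Federated Learning algorithm with unequal local work

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inexact Uzawa form of deterministic ProxSkip (SCAFFOLD) and federated ADMM when clients share all step sizes but take different, fixed numbers of local gradient steps. The local functionals are $\lambda$-strongly convex and $L$-smooth, gradients are exact, and all clients participate. For quadratic functionals, mixing step counts is never worse than the worst of them used alone. For general functionals this is false: we construct a periodic orbit in which two of 4000 clients do far less work than the rest.

Consequently, if step counts may differ by a factor $R\ge 2\cdot10^4$, the best worst-case convergence factor over all step sizes and minimum step counts is
$$1-\Theta\Big(\min\Big\{\frac{\lambda+r}{L+r},\frac{\lambda}{\lambda+r}\Big\}\Big),$$
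where $r\ge0$ is the augmentation parameter. For $r=0$ this is $1-\Theta(\lambda/L)$, whereas $1-\Omega(\sqrt{\lambda/L})$ is attainable if $R\le1.1$. The critical value of $R$ is not determined.

## 1 Introduction

In Federated learning, $N$ clients train a common model without pooling their data. In consensus form, the problem is
$$\min_{X^1=\cdots=X^N}\Big\{F(X):=\sum_{i=1}^N f_i(X^i)\Big\},\tag{1}$$
where each $f_i:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex and $L$-smooth, with $0<\lambda<L$. We put $\kappa=L/\lambda$. To save communication, each client takes several gradient descent (GD) steps between exchanges. ProxSkip [10] does so with randomly timed exchanges and needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds in expectation, the order of the lower bound in [2].

The paper [1] treats the deterministic version as an inexact Uzawa method for the Augmented Lagrangian. We state that method with one step count per client.

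**Algorithm 1** Inexact Uzawa method with step counts $n_1,\dots,n_N$

> Given $r\ge0$, $\gamma,\omega>0$, $z_0$, and $H_0$ with $\sum_iH_0^i=0$:
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Client $i$ obtains $X^i_{k+1}$ by $n_i$ GD steps of size $\gamma$, started at $z_k$, on $f_i(x)-\langle H_k^i,x\rangle+\frac r2\|x-z_k\|^2$. The value $n_i=\infty$ means exact minimization.
> 2. $z_{k+1}=\frac1N\sum_iX^i_{k+1}$.
> 3. $H^i_{k+1}=H^i_k+\omega(z_{k+1}-X^i_{k+1})$.
>
> **end for**

The choice $r=0$, $n_i=n$, $\omega=1/(n\gamma)$ is deterministic ProxSkip, or SCAFFOLD [5]. The choice $\omega=r$, $n_i=\infty$ is consensus ADMM.

Let $\kappa_r=(L+r)/(\lambda+r)$. For exact solves, [1, Theorem 1] bounds the squared convergence factor by
$$\Big(\frac{\kappa_r-1}{\kappa_r+1}\Big)^2+\Big(\frac r{r+\lambda}\Big)^2.\tag{2}$$
It then treats $n$ GD steps as a perturbation, and asks for $n$ of order $\kappa_r\log\kappa_r$ [1, Remark 3]. This argument uses only the accuracy of the local solves, so it applies whenever each client takes *at least* $n$ steps. For $r=0$ it gives the factor $1-\Theta(1/\kappa)$, while [1, Remarks 4 and 9] suggest that $n\approx\sqrt\kappa$ should recover the speed of ProxSkip. We ask how far the rate and the condition on $n$ can be improved while unequal step counts remain allowed.

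Unequal work is known to bias the limit of FedAvg [16], and it motivated the proximal term in [7]. The methods of [9, 11, 16] accommodate it by changing the control variates, the local step sizes or the averaging. The analyses of SCAFFOLD in [5, 8, 15] use a common step count. Algorithm 1 has the correct fixed point for all $n_i$, so the question is one of stability. We know of no earlier example in which fixed, unequal step counts destabilize it.

Our main result is such an example (Theorem 2). It implies that, if step counts may differ by a factor $2\cdot10^4$, no tuning beats the larger of the two factors in (2) by more than a constant in the number of rounds. A matching upper bound holds for every $r\ge0$ (Theorem 5). In particular, acceleration then requires the augmented term. For ADMM with $r\ge10^4\lambda$ and $\gamma=1/(L+r)$, suppose some clients solve exactly and the others take $n$ steps. Convergence always holds for $n=1$, can fail for $2\le n\le10^{-4}\kappa_r$, and always holds for $n\ge3\kappa_r$ (Corollary 1).

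Rotating orbits were used against the heavy-ball method in [4], following the cycle found in [6]. Here the orbit is driven by the fact that two gradient steps need not compose to a gradient map.

Section 2 contains preliminaries and the quadratic case. Section 3 builds the orbit, §4 proves convergence results, and §5 combines them.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $Kz=(z,\dots,z)$. We identify $\mathbb C^p$ with $\mathbb R^{2p}$, so that $\langle x,y\rangle=\operatorname{Re}x^*y$. Finally,
$$\mu=\lambda+r,\qquad M=L+r,\qquad q=1-\gamma\mu .$$

## 2 Inexact Uzawa method with client-dependent solvers

We first describe one local solve, and then settle the quadratic case.

### 2.1 The local solver and some preliminaries

Let $Kz_*$ solve (1) and let $H_*=\nabla F(Kz_*)$. As in [1], the error is measured by
$$\mathcal E_k=\|H_k-H_*\|^2+\omega^2\|Kz_k-Kz_*\|^2 .$$
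Replacing $f_i(x)$ by $f_i(z_*+x)-f_i(z_*)-\langle H^i_*,x\rangle$ turns the iterates into errors. In convergence proofs we therefore assume $z_*=0$, $H_*=0$ and $f_i(0)=0$. Then
$$\tfrac\lambda2\|X\|^2\le F(X)\le\tfrac L2\|X\|^2,\qquad\|\nabla F(X)\|^2\le2LF(X).\tag{3}$$
The identity $\sum_iH^i_k=0$ holds for all $k$.

Let $D_n^f(z,h)$ be the output of step 1 for a client with functional $f$, multiplier $h$ and $n$ steps. For $f=\frac a2\|x\|^2$,
$$D^f_n(z,h)=z+S_n(a)(h-az),\qquad S_n(a)=\gamma\sum_{j=0}^{n-1}\big(1-\gamma(a+r)\big)^j,\tag{4}$$
with $S_\infty(a)=1/(a+r)$. We abbreviate $S_n=S_n(\lambda)$. If $\gamma\mu<1$, then
$$S_n=(1-q^n)/\mu,\qquad\gamma\le S_n\le\min\{n\gamma,1/\mu\}.$$

The next lemma collects standard GD estimates.

**Lemma 1.** *Let $\gamma\le1/M$, $s=1/S_n$ and $X=D^f_n(z,h)$. For every $x$,*
$$f(X)-f(x)-\langle h,X-x\rangle\le\frac{s-\lambda}2\|z-x\|^2-\frac s2\|X-x\|^2-\frac r2\|X-z\|^2.\tag{5}$$
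*The residual $e=\nabla f(X)-h+r(X-z)$ satisfies*
$$\|e\|\le\tfrac52\sqrt{s(L+s)}\,\|X-z\|.\tag{6}$$

*Proof.* Let $G$ be the local functional, which is $\mu$-strongly convex and $M$-smooth, and let $x_j$ be the GD iterates. The descent inequality $G(x_{j+1})\le G(x_j)-\frac\gamma2\|\nabla G(x_j)\|^2$ and strong convexity give
$$2\gamma\big(G(x_{j+1})-G(x)\big)\le q\|x_j-x\|^2-\|x_{j+1}-x\|^2 .$$
Multiply by $q^{n-1-j}$ and sum. Using $G(x_{j+1})\ge G(X)$ and $q^n=1-\mu S_n$, we get (5).

The GD map is nonexpansive, so $\|\nabla G(x_j)\|$ does not increase. Hence
$$\frac{\|e\|^2}{2s}\le\frac{n\gamma}2\|e\|^2\le G(z)-G(X)\le\|e\|\|X-z\|+\frac M2\|X-z\|^2 .$$
Thus $\|e\|\le(s+\sqrt{s^2+Ms})\|X-z\|$, and (6) follows from $M\le L+s$. The case $n=\infty$ follows by taking limits. □

### 2.2 The convergence factor in the linear case

For a finite set $\mathcal N$ of step counts, let $\rho(\mathcal N)$ be the supremum of $\limsup_k\mathcal E_k^{1/(2k)}$ over all $N$ and $d$, all problems (1), all choices $n_i\in\mathcal N$ and all initial points. Define $\rho_{\rm quad}(\mathcal N)$ in the same way for quadratic $f_i$.

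**Theorem 1.** *For all $r\ge0$ and $\gamma,\omega>0$,*
$$\rho_{\rm quad}(\mathcal N)=\max_{n\in\mathcal N}\ \max_{\lambda\le a\le L}\ \max\big\{|1-aS_n(a)|,\ |1-\omega S_n(a)|\big\}.\tag{7}$$

*Proof.* Take two clients with $f_i=\frac a2x^2$ and $n_i=n$. By (4), a round multiplies $z$ by $1-aS_n(a)$ and $H$ by $1-\omega S_n(a)$. This gives the lower bound.

For general Hessians $A_i$, put $E_i=I-A_iS_{n_i}(A_i)$ and $W_i=I-\omega S_{n_i}(A_i)$. These are commuting symmetric matrices. Suppose $(z,H)$ is a complex eigenvector of the iteration, whose eigenvalue $\zeta$ exceeds the right side of (7) in modulus. Eliminating $X^i$ gives
$$H^i=\omega(\zeta-W_i)^{-1}(\zeta-E_i)z .$$
For real $\alpha,\beta$ of modulus less than $|\zeta|$,
$$\operatorname{Re}\big[(\zeta-\alpha)\overline{(\zeta-\beta)}\big]=\Big|\zeta-\frac{\alpha+\beta}2\Big|^2-\Big(\frac{\alpha-\beta}2\Big)^2>0 .$$
So $\operatorname{Re}z^*H^i>0$ for every $i$, unless $z=0$. Since $\sum_iH^i=0$, we get $z=0$ and then $H=0$, a contradiction. □

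**Remark 1.** *Let $r=0$, $\gamma=1/L$, $n=\lceil\sqrt\kappa\rceil$, $\omega=L/(Rn)$ and $n\le n_i\le Rn$. Then $\gamma\le S_{n_i}(a)\le Rn\gamma$, and (7) is at most $1-1/(2R\sqrt\kappa)$. On quadratics, acceleration therefore survives any fixed imbalance $R$.*

## 3 Construction of a periodic orbit

In this section, slow clients take $n$ steps and fast clients take $m$ steps, under the following conditions.

**Assumption 3.1.** We have $2\le n<m\le\infty$, $\gamma\mu<1$, and

(a) $S_m\ge10^4S_n$;

(b) $10^4\lambda\le\omega<2/S_m$;

(c) $\gamma\ge1/M$ or $(L-\lambda)S_n\ge10^4$.

The upper bound in (b) loses nothing: by (7), the method fails on quadratics without it.

### 3.1 A convex functional whose gradient steps turn

Call $f$ on $\mathbb C^p$ *circular* if $f(\zeta x)=f(x)$ whenever $|\zeta|=1$. For such a functional $x^*\nabla f(x)$ is real, so one gradient step produces no rotation. Two steps can produce one. This is an instance of the geometric phase of Pancharatnam [12].

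In $\mathbb C^2$, let
$$p_0=(6+4\mathrm i,\,5+4\mathrm i),\qquad p_1=(2,\,3+4\mathrm i),\qquad p_2=(0,\,3+4\mathrm i).$$
Then
$$\|p_0\|^2=93,\qquad\|p_0-p_2\|^2=56,\qquad p_0^*(p_0-p_2)=62-8\mathrm i.\tag{8}$$

**Lemma 2.** *Let $n\ge2$ and $\ell,\hat\gamma>0$, with $\ell\hat\gamma\ge1$ or $n\ell\hat\gamma\ge10^4$. There is a convex, circular, $\ell$-smooth $\phi$ on $\mathbb C^2$ such that $J=I-\hat\gamma\nabla\phi$ is nonexpansive, $J(0)=0$, and*
$$\|J^n(p_0)-p_2\|\le0.064 .$$

*Proof.* Put $g_1=p_0-p_1=(4+4\mathrm i,2)$ and $g_2=p_1-p_2=(2,0)$. The functional
$$\chi(x)=\max\{|g_1^*x|-10,\ |g_2^*x|\}$$
is convex, circular and nonnegative. Let $0\le t\le1$.

At $x=p_1+tg_1$ we have $g_1^*x=14+36t$ and $|g_2^*x|\le4+12t$. So $\chi$ agrees with its affine minorant $\langle g_1,\cdot\rangle-10$ on $[p_1,p_0]$.

At $x=p_2+tg_2$ we have $g_2^*x=4t$. The term $|g_1^*x|-10$ is convex in $t$, with values $|6+8\mathrm i|-10=0$ and $4$ at the endpoints, so it is at most $4t$. Thus $\chi$ agrees with its minorant $\langle g_2,\cdot\rangle$ on $[p_2,p_1]$. We conclude that
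$$g_1\in\partial\chi\ \text{ on }[p_1,p_0],\qquad g_2\in\partial\chi\ \text{ on }[p_2,p_1],\qquad0\in\partial\chi(p_2).\tag{9}$$

We take $\phi$ to be a Moreau envelope,
$$\phi(x)=\min_y\Big\{b\chi(y)+\frac{\ell'}2\|x-y\|^2\Big\},\qquad\ell'=\min\{\ell,1/\hat\gamma\},$$
with $b>0$ chosen below. It is convex, circular and $\ell'$-smooth, and $g=\nabla\phi(x)$ is characterized by $g\in b\,\partial\chi(x-g/\ell')$. Hence $J$ is nonexpansive and fixes $0$.

If $\ell\hat\gamma\ge1$, take $b=1/\hat\gamma$. Then $J(x)=y$ exactly when $x-y\in\partial\chi(y)$. By (9), $J$ maps $p_0\mapsto p_1\mapsto p_2\mapsto p_2$, so $J^n(p_0)=p_2$.

Otherwise $\ell'=\ell$, and we take $b=2/(n\hat\gamma)$. We compare GD with the subgradient flow, as is done for Yosida approximations in [3]. Let $x(t)$ move from $p_0$ with velocity $-bg_1$ for time $1/b$, and then with velocity $-bg_2$ for time $1/b$. Then $x(n\hat\gamma)=p_2$, and $g(t):=-\dot x(t)\in b\,\partial\chi(x(t))$ by (9).

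Let $\tilde x(t)$ be piecewise linear with $\tilde x(j\hat\gamma)=J^j(p_0)$. On each piece $\dot{\tilde x}=-\tilde g$, where $\tilde g\in b\,\partial\chi(\tilde x(t)-\sigma\tilde g)$ for some $\sigma=\sigma(t)\in[0,1/\ell]$. Monotonicity of $\partial\chi$ gives
$$\frac12\frac d{dt}\|\tilde x-x\|^2\le-\sigma\langle\tilde g-g,\tilde g\rangle\le\frac{\|g\|^2}{4\ell}.$$
Since $\int\|g\|^2dt=b(36+4)$, we obtain $\|J^n(p_0)-p_2\|^2\le40/(n\ell\hat\gamma)\le0.004<0.064^2$. □

### 3.2 Rotating states

Put $\tau=\omega S_m\in(0,2)$. Let $T$ be the largest integer with $2\sin(\pi/T)\ge\tau/100$, and set
$$\zeta=e^{2\pi\mathrm i/T},\qquad\varepsilon=\zeta-1,\qquad\nu=|\varepsilon|/\tau .$$
Then $T\ge300$. Since $\sin\frac\pi T\le\frac{T+1}T\sin\frac\pi{T+1}$,
$$0.01\le\nu\le0.0101.\tag{10}$$

We say that client $i$ has a *rotating state at $z$ with displacement $u_i$* if $f_i$ is circular and
$$D^{f_i}_{n_i}(z,h_i)=z+u_i,\qquad\text{where }h_i=\omega(z-u_i/\varepsilon).$$

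**Lemma 3.** *Suppose all clients have rotating states at the same $z$, and $\frac1N\sum_iu_i=\varepsilon z$. Then $z_k=\zeta^kz$, $H_k^i=\zeta^kh_i$ is an orbit of Algorithm 1.*

*Proof.* The hypothesis gives $\sum_ih_i=0$ and $z_1=\zeta z$. Also $H^i_1=h_i+\omega(\varepsilon z-u_i)=\zeta h_i$. Since the $f_i$ are circular, a round commutes with multiplication by $\zeta$. □

By (4), the functional $\frac\omega2\|x\|^2$ has a rotating state at every $z$ with displacement $0$, for any step count. A fast client with functional $\frac\lambda2\|x\|^2$ has one with displacement $vz$, where
$$v=\Big(1-\frac\lambda\omega\Big)\frac{\varepsilon\tau}{\varepsilon+\tau}.\tag{11}$$

For the slow clients, apply Lemma 2 with $\ell=L-\lambda$ and $\hat\gamma=\gamma/q$. Its hypothesis follows from (c), because $\ell\hat\gamma\ge1$ is equivalent to $\gamma\ge1/M$, and $n\hat\gamma\ge S_n$. The next lemma says that a slow client responds so weakly to its multiplier that the rotation in (8) persists.

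**Lemma 4.** *With $n$ steps, $f=\phi+\frac\lambda2\|\cdot\|^2$ has a rotating state at $p_0$ whose displacement $u$ satisfies*
$$w:=-\frac{p_0^*u}{\|p_0\|^2}=w_1(1-\mathrm i\delta),\qquad w_1\ge0.65,\quad0.1\le\delta\le0.16 .$$

*Proof.* The local iteration is $x_{j+1}=qJ(x_j)+\gamma(rp_0+h)$. Hence $D_n^f(p_0,\cdot)$ is $S_n$-Lipschitz. The map
$$u\mapsto D^f_n\big(p_0,\omega(p_0-u/\varepsilon)\big)-p_0$$
therefore has Lipschitz constant at most $\omega S_n/|\varepsilon|=S_n/(\nu S_m)\le0.01$. Its fixed point $u$ is a rotating state; let $h$ be the multiplier.

Put $\bar x_j=J^j(p_0)$, so that $\|\bar x_j\|\le\|p_0\|$. Then
$$\|x_{j+1}-\bar x_{j+1}\|\le q\|x_j-\bar x_j\|+\gamma\|rp_0+h-\mu\bar x_{j+1}\| .$$
Thus $\xi=p_0+u-p_2$ satisfies
$$\|\xi\|\le0.064+S_n\big(\|h\|+2\mu\|p_0\|\big)\le0.064+S_n(\omega+2\mu)\sqrt{93}+0.01\|u\| .$$
Here $S_n(\omega+2\mu)\le4\cdot10^{-4}$ by (a), (b) and $\mu S_m\le1$. Also $\|u\|\le\sqrt{56}+\|\xi\|$. It follows that $\|\xi\|\le0.15$.

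By (8), $|93w-(62-8\mathrm i)|\le0.15\sqrt{93}<1.5$. Hence $w_1\ge60.5/93$ and $6.5/63.5\le\delta\le9.5/60.5$. □

The two displacements can now be balanced.

**Lemma 5.** *There are real numbers $0<A<\frac1{2000}$ and $0<B<\frac{1999}{2000}$ with $Bv-Aw=\varepsilon$.*

*Proof.* Put $B'=(1-\lambda/\omega)B$. By (11), the equation is equivalent to
$$B'=1+\frac\varepsilon\tau+Aw\Big(\frac1\varepsilon+\frac1\tau\Big).$$
Let $\sigma=\sin(\pi/T)=\tau\nu/2$, $c=\cos(\pi/T)$ and $\nu'=\nu-\sigma$. By (10), $\sigma$ and $\nu'$ lie in $(0,0.0101]$, and $c\ge0.9999$. Moreover,
$$\frac\varepsilon\tau=\nu(-\sigma+\mathrm ic),\qquad\frac1\varepsilon+\frac1\tau=\frac{\nu'-\mathrm ic}{\tau\nu}.$$
The imaginary and real parts of the equation are solved by
$$A=\frac{\tau\nu^2c}{w_1(c+\delta\nu')},\qquad B'=1-\nu\sigma-\nu\,\frac{c(\delta c-\nu')}{c+\delta\nu'} .$$
Thus $0<A\le2(0.0101)^2/0.65<5\cdot10^{-4}$. By Lemma 4 the last fraction lies in $[0.08,0.16]$, so $0.99<B'\le1-8\cdot10^{-4}$. Since $\lambda/\omega\le10^{-4}$, we get $0<B<1-5\cdot10^{-4}$. □

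### 3.3 The orbit

**Theorem 2.** *Under Assumption 3.1, there is a problem (1) with $N=4000$ and $d=6$ with the following property. If two specified clients take $n$ steps and all others take $m$ steps, then Algorithm 1, started from $H_0=0$ and a suitable $z_0$, is periodic, and $\|z_k-z_*\|$ is a positive constant.*

*Proof.* We first check that $\lambda\le\omega\le L$. If $\gamma\ge1/M$, then
$$(L-\lambda)S_n\ge(L-\lambda)\gamma\ge1-\gamma\mu\ge1-\mu S_n\ge\tfrac12 .$$
The bound $(L-\lambda)S_n\ge\frac12$ also holds in the other case of (c). So $\omega<2\cdot10^{-4}/S_n\le L$, while $\omega\ge\lambda$ by (b).

Let $\alpha=2000A$ and $\beta=\frac{2000}{1999}B$. Both lie in $(0,1)$. Choose $z=(p_0,t)\in\mathbb C^3$ with $\|p_0\|^2=\alpha\|z\|^2$, and a unit vector $e\in\mathbb C^3$ with $|e^*z|^2=\beta\|z\|^2$. For $x=(x',x_3)$ define
$$f_{\rm s}(x)=\phi(x')+\frac\lambda2\|x'\|^2+\frac\omega2|x_3|^2,\qquad f_{\rm f}(x)=\frac\lambda2|e^*x|^2+\frac\omega2\|x-(e^*x)e\|^2 .$$
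Both are circular, $\lambda$-strongly convex and $L$-smooth.

The local solver decouples over the orthogonal summands. Hence $f_{\rm s}$ with $n$ steps and $f_{\rm f}$ with $m$ steps have rotating states at $z$, with displacements $u_{\rm s}=(u,0)$ and $u_{\rm f}=v(e^*z)e$. These satisfy
$$z^*u_{\rm s}=-\alpha w\|z\|^2,\qquad z^*u_{\rm f}=\beta v\|z\|^2 .$$

To cancel the components orthogonal to $z$, let $\Pi=2zz^*/\|z\|^2-I$. This is a unitary involution fixing $z$. So $f_{\rm s}\circ\Pi$ and $f_{\rm f}\circ\Pi$ have rotating states at $z$ with displacements $\Pi u_{\rm s}$ and $\Pi u_{\rm f}$, and
$$u_{\rm s}+\Pi u_{\rm s}=-2\alpha wz,\qquad u_{\rm f}+\Pi u_{\rm f}=2\beta vz .$$
Take one pair of slow clients $(f_{\rm s},f_{\rm s}\circ\Pi)$ and 1999 pairs of fast clients $(f_{\rm f},f_{\rm f}\circ\Pi)$. By Lemma 5, the mean displacement is $(Bv-Aw)z=\varepsilon z$. Lemma 3 gives an orbit of period $T$ with $z_k=\zeta^kz$, whereas $z_*=0$.

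Finally, replace $f_i$ by $f_i-\langle h_i,\cdot\rangle$ and $H^i_k$ by $H_k^i-h_i$. This changes neither $\sum_if_i$ nor the sequence $z_k$, and it makes $H_0=0$. □

**Remark 2.** *Assumption 3.1 holds, for example, for $r=0$, $\gamma=1/L$, $n=2$, $m=30000$, $\omega=1/(m\gamma)$ and $\kappa\ge3\cdot10^8$. By Theorem 1, the same parameters give linear convergence on every quadratic problem.*

## 4 Convergence analysis of Algorithm 1

The orbit needs a dual step well above $\lambda$ and a large spread among the numbers $S_{n_i}$. We now show that neither requirement can be dropped.

We omit the index $k$, mark the next iterate by $+$, and write $\Delta$ for the change over one round. Put $X_0=Kz_0$, $y=X-Kz$ and $u=X^+-Kz$. Then
$$H^+=H-\omega y^+,\qquad\sum_iy^i=0,\qquad\|u\|^2=\|y^+\|^2+\|K\Delta z\|^2.\tag{12}$$

### 4.1 Linear convergence for a small dual step

The proof below uses the dual objective of [14], which was brought to Federated learning in [13] among other places.

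**Theorem 3.** *Let $\gamma\le1/M$ and $\omega\le\lambda/2$. For arbitrary $1\le n_i\le\infty$,*
$$\mathcal E_k\le\frac{2L}\omega\Big(1-\frac{\omega\gamma}2\Big)^k\mathcal E_0 .$$

*Proof.* Let $\tilde f_i=f_i-\frac\omega2\|\cdot\|^2$, with convex conjugate $\tilde f_i^*$. Put
$$V=H-\omega Kz,\qquad\Phi=\sum_i\tilde f_i^*(V^i)+\frac\omega2\|Kz\|^2 .$$
Then $\|V\|^2=\mathcal E$ and $V^+=V-\omega u$. Since $\tilde f_i$ is $\frac\lambda2$-strongly convex and $L$-smooth, $\mathcal E/(2L)\le\Phi\le\mathcal E/\omega$.

Fix a client and suppress its index. The functional $g(x)=\tilde f(x)-\langle V,x\rangle+\tilde f^*(V)$ is nonnegative. Up to a constant it equals $f(x)-\langle H,x\rangle-\frac\omega2\|x-z\|^2$. Since $\omega\le\lambda$, (5) gives
$$g(X^+)+\frac\omega2\|u\|^2-g(x)\le s\langle u,x\rangle+\frac s2\big(\|z\|^2-\|X^+\|^2\big).$$
Multiply by $\omega/s\in[\omega\gamma,1]$ and insert the result in
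$$\langle V^+,x\rangle-\tilde f(x)=\tilde f^*(V)-g(x)-\omega\langle u,x\rangle .$$
Taking the supremum over $x$ and summing over clients, we get
$$\Phi^+\le\Phi-\omega\gamma\Big(\sum_ig_i(X^{i+})+\frac\omega2\|u\|^2\Big)-\frac\omega2\|y^+\|^2.\tag{13}$$

Since $\sum_iV^i=-N\omega z$, we have $\sum_ig_i(z^+)=F(Kz^+)+\Phi-\frac\omega2\|K\Delta z\|^2$. Also $g_i(z^+)\le2g_i(X^{i+})+L\|y^{i+}\|^2$, because $g_i$ is nonnegative and $L$-smooth. Hence
$$\Phi\le2\sum_ig_i(X^{i+})+L\|y^+\|^2+\frac\omega2\|u\|^2 .$$
With (13) and $\gamma L\le1$, this gives $\Phi^+\le(1-\omega\gamma/2)\Phi$. □

### 4.2 Linear convergence for comparable clients

When the $S_{n_i}$ differ, the usual energy estimate contains a cross term that no longer sums to zero. We cancel it by also comparing each client with its own previous output, in the manner of the off-by-one inequality of [6].

**Theorem 4.** *Let $\gamma\le1/M$. Suppose that for some $s\ge\mu$,*
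$$s\le\frac1{S_{n_i}}\le1.1\,s\quad\text{for all }i,\qquad\frac s3\le\omega\le\frac{s+2r}3 .$$
*Then, with $\Lambda=s/\lambda+L/s$,*
$$\mathcal E_k\le22\Big(1+\frac L\omega\Big)\Big(1+\frac1{15000\,\Lambda}\Big)^{-k}\mathcal E_0 .$$

*Proof.* Put $s_i=1/S_{n_i}$, and note that $r,\omega\le s$. Fix client $i$ and suppress its index on vectors and on $f$. Inequality (5) at $x=0$, together with $H^+=H-\omega y^+$, gives
$$\Delta\Big[\frac{s_i}2\|z\|^2+\frac{\|H\|^2}{2\omega}\Big]\le\langle H-s_iy^+,z^+\rangle-f(X^+)-\frac{s_i-\omega}2\|y^+\|^2-\frac r2\|u\|^2.\tag{14}$$
At $x=X$ it gives
$$\Delta\Big[f(X)-\langle H,X\rangle+\frac{s_i}2\|y\|^2\Big]\le\omega\langle y^+,z^+\rangle+\Big(\omega+\frac{s_i}2\Big)\|y^+\|^2-\frac{s_i}2\|\Delta X\|^2.\tag{15}$$

Let $b_i=(s_i-0.98s)/\omega$, so that $0.02\le b_i\le0.36$ and $b_i\omega\le0.12s$. Define $\Psi$ as the sum over $i$ of the bracket in (14) plus $b_i$ times the bracket in (15). The inner products with $z^+$ add up to
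$$\sum_i\langle H^i-0.98s\,y^{i+},z^+\rangle=0 .$$
For the remaining terms, we use $\|u\|\ge\|y^+\|$, $\|\Delta X\|\ge\|K\Delta z\|$, and
$$s_i-\omega+r-2b_i\omega-b_is_i\ge\big(\tfrac23-0.24-0.396\big)s\ge0.02s .$$
By (12), we arrive at
$$\Psi-\Psi^+\ge F(X^+)+0.01s\|u\|^2.\tag{16}$$

Next, $|\langle H^i,X^i\rangle|\le\frac1\omega\|H^i\|^2+\frac{s_i}2(\|z\|^2+\|y^i\|^2)$. With $b_i\le0.36$, this yields
$$\frac{0.14}\omega\,\mathcal E\le\Psi\le s\|X\|^2+F(X)+\frac{\|H\|^2}\omega.\tag{17}$$

Let $e$ collect the residuals of Lemma 1. Then $H^+=\nabla F(X^+)+ru-e-\omega y^+$, and (3) and (6) give
$$\|H^+\|\le\sqrt{2LF(X^+)}+5\sqrt{s(L+s)}\,\|u\| .$$
Inserting this in (17), and using (3) and (16),
$$\Psi^+\le\Big(\frac{3s}\lambda+\frac{12L}s\Big)F(X^+)+150(L+s)\|u\|^2\le15000\,\Lambda\,(\Psi-\Psi^+).$$
Finally, (17) gives $\Psi_0\le(3+\frac L{2\omega})\mathcal E_0/\omega$, and the claim follows from the lower bound in (17). □

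## 5 The best rate and the lower bound on $n$

We now combine the orbit with the convergence results. For fixed $\lambda$, $L$, $r$ and $R\ge1$, let
$$\rho_{\rm opt}(R)=\inf_{n\ge1,\ \gamma>0,\ \omega>0}\rho\big(\{n,n+1,\dots,\lfloor Rn\rfloor\}\big).$$
This is the best factor that tuning can guarantee when step counts may differ by a factor $R$.

**Theorem 5.** *(a) Let $R\ge2\cdot10^4$ and $r\ge0$, and put $\theta=\min\{1/\kappa_r,\ \lambda/(\lambda+r)\}$. Then*
$$\frac\theta{1.2\cdot10^5}\le1-\rho_{\rm opt}(R)\le2\cdot10^4\,\theta .$$

*(b) If $R\le1.1$ and $r=0$, then $1-\rho_{\rm opt}(R)\ge1/(3\cdot10^5\sqrt\kappa)$.*

*Proof.* We begin with the right inequality in (a). Put $C=2\cdot10^4$, and fix $n,\gamma,\omega$ whose factor $\rho$ is less than $1$. Every term in (7) is at most $\rho$.

The allowed set contains an even $j$. Since $|1-\omega S_j(L)|<1$, we have $S_j(L)>0$. This forces $\gamma<2/M$, and then $S_j(L)\le1/M$ and $S_n\le2/\mu$. By (7),
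$$1-\rho\le\lambda S_n\le2\lambda/\mu,\qquad1-\rho\le\omega/M.\tag{18}$$

It remains to show $1-\rho\le C/\kappa_r$. Suppose not. Then $\kappa_r>C$, so $\gamma\mu<1$ and $L-\lambda\ge M/2$. By (18),
$$MS_n>C,\qquad\omega>C\mu .$$
The first inequality gives $(L-\lambda)S_n\ge10^4$. It also gives $n\ge2$, because $MS_1<2$.

Take $m=Cn$. By (7), $\omega S_m<2$, so $1-q^m=\mu S_m<2/C$. Therefore
$$S_m\ge m\gamma q^m\ge m\gamma/2\ge10^4S_n .$$
Assumption 3.1 now holds, and Theorem 2 gives $\rho\ge1$, a contradiction.

For the remaining claims, note that Theorem 4 implies $1-\rho\ge1/(60000\Lambda)$.

In (a), take $\gamma=1/M$, $n=\lceil3\kappa_r\rceil$, $s=\mu$ and $\omega=\mu/3$. Then $q^{n_i}\le e^{-3}<1/11$, so Theorem 4 applies, with $\Lambda\le2/\theta$.

In (b), take $\gamma=1/L$, $n=\lceil\sqrt\kappa\rceil$, $s=1/S_{\lfloor1.1n\rfloor}$ and $\omega=s/3$. Since $S_j/j$ is nonincreasing, Theorem 4 applies. From $\frac1{2\sqrt\kappa}\le\lambda S_n\le\frac2{\sqrt\kappa}$ we get $\Lambda\le5\sqrt\kappa$. □

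**Remark 3.** *Let $R\ge2\cdot10^4$. At $r=0$, the order $1-\Theta(1/\kappa)$ obtained in [1] cannot be improved. The factor $1-\Theta(1/\sqrt\kappa)$ is attained exactly when $r+\lambda$ is of order $\sqrt{\lambda L}$. By Remark 1, no quadratic example could show this.*

**Corollary 1.** *Let $\omega=r\ge10^4\lambda$ and $\gamma=1/(L+r)$, and let each client either solve exactly or take $n$ steps.*

*(a) If $n=1$, Algorithm 1 converges on every problem (1).*

*(b) If $2\le n\le10^{-4}\kappa_r$, it has a nonconstant periodic orbit for some problem and some assignment of the step counts.*

*(c) If $n\ge3\kappa_r$, it converges linearly on every problem. This remains true for arbitrary $n_i\ge n$.*

*Proof.* For (b), take $m=\infty$. Then $S_\infty/S_n\ge\kappa_r/n\ge10^4$ and $\omega S_\infty<1$, so Theorem 2 applies. Part (c) is Theorem 4 with $s=\mu$. Part (a) is Proposition 1 in the Appendix, or follows from (c) if all clients solve exactly. □

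**Remark 4.** *For these parameters, the condition $n\gtrsim\kappa_r\log\kappa_r$ can lose its logarithm and nothing more. Theorem 2 also covers the parameters of [1, Theorem 3], namely $\gamma=2/(\mu+M)$ and $\omega=2\mu M/(\mu+M)$, when $r\ge10^4\lambda$, $m=\infty$ and $2\le n\le\kappa_r/(2\cdot10^4)$.*

**Remark 5.** *The constants are not optimized, and the range $1.1<R<2\cdot10^4$ remains open. We do not show that the orbit attracts nearby points. The lower bounds concern Algorithm 1, with common step sizes and uniform averaging. They do not cover methods that rescale each client according to its step count.*

## References

[1] *On the linear convergence analysis of the Determinstic Federated Learning algorithm.* Manuscript, February 1, 2023.

[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.

[3] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

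[4] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[5] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

[6] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1):57–95, 2016.

[7] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. In *MLSys*, 2020.

[8] P. Mangold, A. Durmus, A. Dieuleveut, and E. Moulines. Scaffold with stochastic gradients: New analysis with linear speed-up. arXiv:2503.07594, 2025.

[9] A. Maranjyan, M. Safaryan, and P. Richtárik. GradSkip: Communication-accelerated local gradient methods with better computational complexity. arXiv:2210.16402, 2022.

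[10] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! arXiv:2202.09357, 2022.

[11] A. Mitra, R. Jaafar, G. J. Pappas, and H. Hassani. Linear convergence in federated learning: Tackling client heterogeneity and sparse gradients. In *NeurIPS*, 2021.

[12] S. Pancharatnam. Generalized theory of interference, and its applications. *Proceedings of the Indian Academy of Sciences A*, 44:247–262, 1956.

[13] J. Park and J. Xu. DualFL: A duality-based federated learning algorithm with communication acceleration in the general convex regime. arXiv:2305.10294, 2023.

[14] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

[15] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

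[16] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *NeurIPS*, 2020.

## Appendix: One gradient step mixed with exact solves

This appendix shows that the condition $n\ge2$ in Assumption 3.1 is needed.

**Proposition 1.** *Let $\omega=r>0$ and $\gamma\le1/M$. Suppose every $n_i$ is $1$ or $\infty$, and at least one is $1$. Then $\mathcal E_k\to0$.*

*Proof.* Put $t=\gamma r\in(0,1)$. For each client, with its index suppressed, define
$$\sigma=\langle\Delta z+tz,\ \Delta H+tH\rangle .$$
These quantities sum to zero over the clients. We bound each from below by the increment of a nonnegative sequence.

For a one-step client, $\Delta H+tH=r\Delta z+t\nabla f(z)$. Smoothness and strong convexity give
$$\sigma\ge\Delta\Big[tf(z)+\frac{rt}2\|z\|^2\Big]+\Big(r-\frac{tM}2\Big)\|\Delta z\|^2+t^2\lambda\|z\|^2,$$
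and $tM\le r$.

For an exact client, put $V=H-rz$. Then $V^+=H-rX^+=\nabla f(X^+)-rz$, so
$$r\langle H,z\rangle=\langle V^+,\Delta V\rangle+r\langle\nabla f(X^+),X^+\rangle\ge\langle V^+,\Delta V\rangle\ge\tfrac12\Delta\big[\|V\|^2\big].\tag{19}$$
The same computation for the difference of two consecutive rounds, with monotonicity of $\nabla f$, gives $r\langle\Delta H,\Delta z\rangle\ge\frac12\Delta[\|\Delta V\|^2]$. Since
$$\sigma=t^2\langle H,z\rangle+(1-t)\langle\Delta H,\Delta z\rangle+t\,\Delta\langle H,z\rangle,$$
we obtain $\sigma\ge\Delta U$, where
$$U=\frac{t^2\|V\|^2+(1-t)\|\Delta V\|^2}{2r}+t\langle H,z\rangle .$$
By (19), $2rU\ge\|tV+\Delta V\|^2\ge0$.

Summing over clients and rounds gives $\sum_k\|z_k\|^2<\infty$, so $z_k\to0$.

It remains to treat the multipliers. For a one-step client, $H^+=(1-t)H+t\nabla f(z)+r\Delta z$. For an exact client, $H^+=\nabla f(X^+)+r\Delta z$, and cocoercivity gives $\|\nabla f(X^+)\|\le\frac LM\|H+rz\|$. Both recursions are contractions up to terms that tend to zero. Hence $H_k\to0$. □
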